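# Task Similarity and Overparameterization over Arbitrarily Many Tasks: Exact Forgetting and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb et al. (2024) computed the worst-case expected forgetting in two-task linear regression, when the second task rotates the features of an arbitrary first task inside a random subspace. They left three or more tasks open. We solve this model for any number $T$ of tasks that rotate a common subspace. Our formula covers every earlier task and every data matrix, and its error bound does not depend on $T$. It reveals a phase transition. With task dissimilarity $\alpha$ and overparameterization $\beta$, the worst-case forgetting converges to exactly $2(\alpha-\beta)_+/(1-\beta)$ in every dimension. We also solve the variant in which each task draws its own subspace, where forgetting can grow without bound with the model size. Finally, we prove a long-run threshold for true feature permutations.

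## 1 Introduction

A model trained on a sequence of tasks tends to lose accuracy on the earlier ones. A standard test of this effect fixes a block of input pixels and permutes it anew for every task (Kirkpatrick et al., 2017). The size of the block controls how much the tasks differ.

Goldfarb et al. (2024) introduced a linear version of this test. A data matrix of rank $d$ with $p$ features is rotated inside a random $m$-dimensional subspace. Their main theorem gives the worst-case expected forgetting after two tasks, up to $O(1/p)$, as a polynomial in $\alpha=m/p$ and $\beta=1-d/p$. Its proof integrates monomials over the orthogonal group, and their degree grows with each added task. The authors identify $T\ge3$ as an open challenge.

We replace that computation by a recursion for second moments, which closes once the rotated subspace is fixed. Our contributions are as follows.

- We determine the forgetting of any task $s$ after any number $T$ of tasks. The two-task polynomial is the case $(s,T)=(1,2)$.
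- We determine the forgetting for each individual data matrix, not only the worst one. This adds to the earlier theorem even when $T=2$.
- We prove that forgetting vanishes in the long run exactly when $\alpha\le\beta$, and we find its limit otherwise and its decay law at $\alpha=\beta$.
- We treat independently drawn subspaces for all $T$, and true permutations as $T\to\infty$.

## 2 Analysis

### 2.1 Data Model and Assumptions

Let $X\in\mathbb R^{n\times p}$ be any matrix of rank $d\ge1$, and let $2\le m\le p$. Task $t$ is $(X_t,y)$, where

$$
X_t=XO_t,\qquad O_t=R\begin{bmatrix}Q_t&\\&I_{p-m}\end{bmatrix}R^\top. \tag{1}
$$

Here $Q_1=I_m$, while $R\in O(p)$ and $Q_2,Q_3,\ldots\in O(m)$ are independent Haar matrices. Every pair of tasks is then related by the transformation of Goldfarb et al. (2024). The rotated subspace is common to all tasks, like the permuted square in their multi-task experiments. We write

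$$
\alpha=\frac mp,\qquad \beta=1-\frac dp,\qquad \gamma=1-\beta,\qquad c=\frac dm=\frac\gamma\alpha .
$$

**Assumption 1 (Realizability).** $y=Xw^\star\ne0$ for some $w^\star\in\mathbb R^p$.

We do not assume that the tasks have a common solution.

### 2.2 The Learning Scheme and its Dynamics

The learner starts at $w_0=0$ and runs (S)GD to convergence on the squared loss of each task in turn. Each stage projects onto the current solution set (Evron et al., 2022):

$$
w_t=X_t^+y+(I-X_t^+X_t)w_{t-1}. \tag{2}
$$

**Definition 2 (Forgetting).** For $1\le s<T$, the forgetting of task $s$ is $F_{s,T}=\|X_sw_T-y\|^2$. Its normalized worst-case expectation is

$$
\mathcal F_{s,T}=\max_{\operatorname{rank}X=d,\;Xw^\star\neq0}\ \frac{\mathbb E F_{s,T}}{\|X\|_2^2\,\|X^+Xw^\star\|^2}.
$$

### 2.3 Key Result: Similarity and Overparameterization at Every Horizon

Let $\nu$ be the Wachter law (Wachter, 1980). This probability measure on $[0,1]$ has mass $(\gamma-\alpha)_+/\gamma$ at $0$, mass $(\alpha-\beta)_+/\gamma$ at $1$, and density

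$$
\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\gamma\,x(1-x)}\quad\text{on }[x_-,x_+],\qquad x_\pm=\Big(\sqrt{\alpha\beta}\pm\sqrt{(1-\alpha)(1-\beta)}\Big)^2 .
$$

Write $\langle\cdot\rangle$ for integration against $\nu$, and put $k_l=\langle x^l\rangle$. The series $\psi(u)=\sum_{l\ge1}k_lu^l$ satisfies

$$
\psi(1+\gamma\psi)=u(1+\psi)(\alpha+\gamma\psi). \tag{3}
$$

Thus $k_1=\alpha$, and $k_l/\alpha$ is a polynomial in $\alpha,\beta$ for each $l\ge1$.

Starting from $\varphi_0=1$ and $q_0=0$, define polynomials $\varphi_t(x)$ and numbers $q_t$ by

$$
\varphi_t=x^2\varphi_{t-1}+x(1-x)^2q_{t-1},\qquad q_t=hq_{t-1}+c\langle x\varphi_{t-1}\rangle,\qquad h=1-c\langle2x-x^2\rangle. \tag{4}
$$

Our answer is the following polynomial in $\alpha$ and $\beta$:

$$
f_{s,T}=\Big\langle\varphi_T+xq_T-2(\beta x)^{T-s}\varphi_s+\beta^{2(T-s)}(\varphi_s-xq_s)\Big\rangle. \tag{5}
$$

Throughout, $C$ denotes an absolute constant, and a subscripted $C$ depends only on its subscript.

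**Theorem 3.** Let $2\le m\le p$, $1\le d\le p$ and $1\le s<T$.

**(a) Worst case.**
$$
|\mathcal F_{s,T}-f_{s,T}|\le\min\Big\{\frac Cd,\ \frac{C_T}p\Big\}.
$$
An exact identity, with no error term, is given in Eq. (10).

**(b) Every data matrix.** With $g=k_T-\beta^{T-s}k_s$,
$$
\Big|\,\mathbb EF_{s,T}-g^2\|y\|^2-(f_{s,T}-g^2)\frac{\|X\|_F^2}{d}\|X^+y\|^2\Big|\le\frac Cd\,\|X\|_2^2\|X^+y\|^2 .
$$

**(c) Phase transition.** For all fixed $p,m,d,s$,
$$
\lim_{T\to\infty}\mathcal F_{s,T}=\lim_{T\to\infty}f_{s,T}=\frac{2(\alpha-\beta)_+}{1-\beta}.
$$

**(d) Rates.** Fix $s$. If $\alpha\ne\beta$, then $f_{s,T}$ converges exponentially fast. If $\alpha=\beta$, then
$$
f_{s,T}\sim\sqrt{\frac{2\alpha}{\pi(1-\alpha)T}} .
$$

By (a), the critical law in (d) describes the true forgetting for $1\ll T\ll d^2$. The proof is in Appendices A and B.

**Proof sketch.** Condition on $R$ and split the weights into their parts inside and outside the rotated subspace. Averaging over one rotation at a time gives a closed recursion for second moments. The subspace enters only through a $d\times d$ matrix whose eigenvalues form a Jacobi ensemble. The recursion is a renewal equation of total mass less than one, so errors do not accumulate over time. An integration by parts compares the Jacobi moments with those of $\nu$, uniformly in their degree.

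#### 2.3.1 Closed form and extremal cases

For the first task, put $L_T=\langle\varphi_T+xq_T\rangle$ and $G_i=\sum_{t\ge0}k_{2t+i}u^t$. Then

$$
\begin{aligned}
f_{1,T}&=L_T-2\beta^{T-1}k_{T+1}+\alpha^2\beta^{2T-1},\\
\sum_{T\ge0}L_Tu^T&=G_0+\frac{cuG_1\big((1+u)G_1-2uG_2\big)}{1-u+cu\big(2G_1-(1+u)G_2\big)}.
\end{aligned} \tag{6}
$$

**Two tasks.** We get $f_{1,2}=k_4+(2-4\beta)k_3-(1-\beta^2)k_2+2\alpha\beta\gamma+\alpha^2\beta^3$. By (3), this equals

$$
\alpha\big(2+\beta(\alpha^3-6\alpha^2+11\alpha-8)+\beta^2(-5\alpha^3+22\alpha^2-30\alpha+12)+\beta^3(5\alpha^3-18\alpha^2+20\alpha-6)\big),
$$

which is the polynomial of Goldfarb et al. (2024).

**Extreme overparameterization ($\beta\to1$).** Here $f_{s,T}\to(\alpha^s-\alpha^T)^2$. For the first task, the most harmful dissimilarity is $\alpha=T^{-1/(T-1)}$. It equals $1/2$ for two tasks and tends to $1$ for long sequences.

**Interpolation threshold ($\beta=0$).** Here $f_{s,T}=2\alpha$ at every horizon.

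**Full rotations ($\alpha=1$).** Here $f_{s,T}=(1-\beta^{T-s})(2-\beta^T)$.

#### 2.3.2 The interplay over long sequences

Fix $\alpha\in(0,1)$ and let $T$ grow. Then $f_{1,T}$ equals $2\alpha$ at $\beta=0$, tends to $0$ at every fixed $\beta\in[\alpha,1)$, and tends to $\alpha^2$ at $\beta=1$. Hence, at any long enough horizon, a moderately overparameterized model forgets less than an extremely overparameterized one. The limits of many tasks and many parameters do not commute.

## 3 Other Task Sequences

The two results of this section are proved in Appendix C.

### 3.1 Independently Drawn Subspaces

Suppose that each task draws its own $R$. More generally, let $O_1=I$, and let $O_2,O_3,\ldots$ be i.i.d. copies of any random orthogonal matrix $O$ whose law is invariant under orthogonal conjugation. Let $G$ be the top-left $d\times d$ block of $O$. Denote by $\tau_1,\ldots,\tau_4$ the values of $\frac1d\mathbb E\operatorname{tr}$ on $G$, $G^\top G$, $GG^\top G$ and $(G^\top G)^2$, respectively.

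**Theorem 4.** Let $d<p$ and $\rho=d/(p-d)$. For these sequences, $\mathcal F_{1,T}=J_T-2M_T+1$ exactly, where $M_1=J_1=W_1=1$ and

$$
\begin{aligned}
M_{t+1}&=(1-\tau_2)M_t+\tau_1,\\
W_{t+1}&=W_t-\tau_2J_t-\rho(1-\tau_2)(W_t-J_t)+1,\\
J_{t+1}&=(1-2\tau_2+\tau_4)J_t+\rho(\tau_2-\tau_4)(W_t-J_t)+2(\tau_1-\tau_3)M_t+\tau_2 .
\end{aligned}
$$

If $O$ has the law of $O_2$ in (1), then

$$
\tau_1=1-\alpha,\qquad \tau_2=\gamma+\beta\frac{(p-m)(p-m+1)}{(p-1)(p+2)},
$$
$$
\tau_3=\langle(1-x)^3+2\gamma x(1-x)\rangle+O(1/p),\qquad\tau_4=f_{1,2}-\tau_2+2\tau_3+O(1/p).
$$

In particular, if $p-m=\lceil\sqrt{pd}\,\rceil$ and $p/d\to\infty$, then $\liminf_{T}\mathcal F_{1,T}\ge(\frac14-o(1))\,p/d$.

The two models coincide when $T=2$. Over long sequences, forgetting is at most $3$ with a common subspace (Appendix A.2), and is unbounded with independent subspaces.

### 3.2 Permuted Features

**Proposition 5.** Let $O_1=I$, and let $O_2,O_3,\ldots$ be independent uniform permutations of a fixed set of $m\ge2$ features. Let $\mathcal W$ be the space of vectors that are constant on this set. For every $(X,y)$ satisfying Assumption 1 and every $s$, the limit $\lim_T\mathbb EF_{s,T}$ exists. It is zero if and only if $Xw=y$ for some $w\in\mathcal W$. If the nonzero singular values of $X$ are equal, it is $2\min_{w\in\mathcal W}\|Xw-y\|^2$.

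For generic data, forgetting therefore vanishes exactly when $m+d\le p+1$. This is the threshold of Theorem 3(c), shifted by one dimension.

## 4 Discussion

**Geometric interpretation.** A predictor in the $(p-m)$-dimensional unrotated subspace has the same outputs on every task. Such a predictor can fit the labels almost surely when $d\le p-m$, that is, when $\alpha\le\beta$. Otherwise, on worst-case data, the best one has expected normalized loss $(\alpha-\beta)/(1-\beta)$. Theorem 3(c) says that sequential training eventually pays twice this loss.

**Comparison to Lin et al. (2023) and Karpel et al. (2026).** These works give closed forms for any number of tasks. Their features are isotropic and independent across tasks, and similarity enters through the teachers. A factor of two like ours multiplies the teacher variance in the latter work. In our setting the data are arbitrary, and the features of different tasks are dependent.

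**Comparison to other analyses of transformed inputs.** Goldfarb and Hand (2023; 2025) bound the risk for two fully rotated tasks under a latent data model. Peng et al. (2026) allow many dependent tasks, but assume a shared true predictor and study replay and regularization. Shan et al. (2024) study long sequences of partial permutations by statistical mechanics. Their single-head theory takes the load to zero, which corresponds to $\beta\to1$ here, and their phase transition concerns multi-head networks.

**Comparison to rates for random orderings.** For jointly realizable tasks in random order, forgetting is $O(1/T)$ (Schliserman and Koren, 2026, improving on Evron et al., 2025). That bound does not apply when $\alpha>\beta$. It also scales with the norm of a joint solution, whereas we normalize by a single-task solution. It is therefore consistent with our critical rate $T^{-1/2}$.

### 4.1 Limitations and Future Work

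Our results concern the expected training loss of linear models, and we report no experiments. For true permutations we determine only the long-run limit. We do not treat sequences in which each task rotates the preceding one in a new subspace.

## A Proof of the Main Theorem (Section 2)

Let $X=U\Sigma V^\top$ be the compact SVD, with $V\in\mathbb R^{p\times d}$. Put $v=V^\top w^\star$, $V_t=O_t^\top V$ and $j=T-s$. Then $\|v\|=\|X^+y\|$ and $\|\Sigma v\|=\|y\|$, and (2) gives

$$
w_t=w_{t-1}+V_t(v-V_t^\top w_{t-1}),\qquad F_{s,T}=\|\Sigma r\|^2,\qquad r:=v-V_s^\top w_T. \tag{7}
$$

We use a standard consequence of Schur's lemma.

**Lemma 6.** Let $H$ be a bounded random $k\times k$ matrix, $k\ge2$, whose law is invariant under orthogonal conjugation. For symmetric $Z$,

$$
\mathbb E[HZH^\top]=\omega Z+(\sigma-\omega)\frac{\operatorname{tr}Z}kI,
$$

where $\sigma=\frac1k\mathbb E\operatorname{tr}HH^\top$ and

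$$
\sigma+\tfrac{(k-1)(k+2)}2\,\omega=\tfrac12\mathbb E\big[(\operatorname{tr}H)^2+\operatorname{tr}H^2\big]. \tag{8}
$$

*Proof.* The map $Z\mapsto\mathbb E[HZH^\top]$ commutes with conjugation. The traceless symmetric matrices form a nontrivial absolutely irreducible representation of $O(k)$, of dimension $(k-1)(k+2)/2$. So the map acts by a scalar $\omega$ on them and by a scalar $\sigma$ on $I$. Both sides of (8) equal the trace of the map on symmetric matrices. ∎

### A.1 An exact identity

Write $R^\top V=\binom AB$ with $A\in\mathbb R^{m\times d}$. Put $K=A^\top A$, so that $B^\top B=I-K$. Define

$$
\hat\beta=\tfrac1m\operatorname{tr}(I_m-AA^\top),\qquad \hat h=\tfrac1m\operatorname{tr}\big[(I_m-AA^\top)^2\big],
$$
$$
\lambda=\frac{m^2\hat\beta^2+(m-2)\hat h}{m^2+m-2},\qquad D(x)=x\Big(\hat\beta+\frac{1-x}m\Big).
$$

All four lie in $[0,1]$ for $x\in[0,1]$, and $|\lambda-\hat\beta^2|\le1/m$.

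**Lemma 7.** Let $Z_0=vv^\top$, $\eta_0=0$, and

$$
Z_t=KZ_{t-1}K+\eta_{t-1}K(I-K)^2,\qquad\eta_t=\hat h\eta_{t-1}+\tfrac1m\operatorname{tr}(KZ_{t-1}). \tag{9}
$$

Then

$$
\mathbb E[rr^\top\mid R]=Z_T+\eta_TK-Z_sD(K)^j-D(K)^jZ_s+\lambda^j(Z_s-\eta_sK).
$$

*Proof.* Condition on $R$ throughout. Write $R^\top w_t=\binom{a_t}{b_t}$, $e_t=v-B^\top b_t$ and $A_t=Q_t^\top A$. Then (7) reads

$$
a_t=(I-A_tA_t^\top)a_{t-1}+A_te_{t-1},\qquad e_t=Ke_{t-1}+(I-K)A_t^\top a_{t-1}.
$$

Since $A_t^\top A_t=K$, we have $A_t^\top a_t=e_t$. Also $r=e_T-A_s^\top a_T$.

For $t\ge2$, let $\mathbb E_t$ denote averaging over $Q_t$ alone. Terms odd in $Q_t$ vanish. For any fixed $M$,

$$
\mathbb E_t[Q_tMQ_t^\top]=\mathbb E_t[Q_t^\top MQ_t]=\tfrac{\operatorname{tr}M}mI,\qquad \mathbb E_t[Q_t^\top MQ_t^\top]=\tfrac1mM^\top.
$$

The first identity shows that $\mathbb E[e_te_t^\top]$ and $\frac1m\mathbb E\|a_t\|^2$ obey (9). They also obey it at $t=1$, because $a_0=0$. So they equal $Z_t$ and $\eta_t$.

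The two identities together give

$$
\mathbb E_t[a_te_t^\top]=\hat\beta\,a_{t-1}e_{t-1}^\top K+\tfrac1ma_{t-1}e_{t-1}^\top K(I-K)=a_{t-1}e_{t-1}^\top D(K).
$$

Let $M^\circ$ be the traceless part of $M$. Apply Lemma 6 to $I-A_tA_t^\top$, for which $\omega=\lambda$. The average of $A_te_{t-1}e_{t-1}^\top A_t^\top$ is a multiple of $I$, so

$$
\mathbb E_t(a_ta_t^\top)^\circ=\lambda(a_{t-1}a_{t-1}^\top)^\circ .
$$

Iterate the last two displays from $T$ down to $s+1$, and use $A_s^\top a_s=e_s$:

$$
\mathbb E[A_s^\top a_Te_T^\top]=Z_sD(K)^j,\qquad\mathbb E[A_s^\top a_Ta_T^\top A_s]=\eta_TK+\lambda^j(Z_s-\eta_sK).
$$

Expanding $rr^\top$ completes the proof. ∎

By (7), $r=Hv$, where $H$ is a polynomial in the matrices $V_t^\top V_{t'}$. Since $R^\top V$ is a uniformly random frame, the law of $H$ does not depend on $X$ and is invariant under conjugation by $O(d)$. Hence $\mathbb E\|r\|^2=\|v\|^2\cdot\frac1d\mathbb E\operatorname{tr}HH^\top$.

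As in Goldfarb et al. (2024), the bound $\|\Sigma r\|\le\|X\|_2\|r\|$ is an equality when the nonzero singular values coincide. Therefore $\mathcal F_{s,T}=\frac1d\mathbb E\operatorname{tr}HH^\top$.

By linearity, Lemma 7 computes $\mathbb E[HZ_0H^\top\mid R]$ for every symmetric $Z_0$. Let $\hat\nu$ be the empirical spectral measure of $K$, and let a hat denote a quantity computed with $\hat\nu$ in place of $\nu$. This agrees with the definition of $\hat h$, and $\hat\beta=1-c\hat k_1$. Taking $Z_0=I$ gives $Z_t=\hat\varphi_t(K)$ and $\eta_t=\hat q_t$. Thus

$$
\mathcal F_{s,T}=\mathbb E\int\Big[\hat\varphi_T+x\hat q_T-2D(x)^j\hat\varphi_s+\lambda^j(\hat\varphi_s-x\hat q_s)\Big]d\hat\nu. \tag{10}
$$

### A.2 The renewal equation

Summing the first part of (4) gives

$$
\sum_t\varphi_tu^t=\frac{1+ux(1-x)^2\sum_tq_tu^t}{1-ux^2}.
$$

Substituting into the second part gives $\sum_tq_tu^t=cuG_1/[1-u+cu(2G_1-(1+u)G_2)]$. Together with $\varphi_1=x^2$, $q_1=\gamma$ and $k_2=\alpha\gamma+\alpha^2\beta$, this proves (6).

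The rest of this subsection holds both with and without hats. Put

$$
\Delta_l=\langle x^l(1-x)^2\rangle,\qquad h_1=h,\qquad h_i=c\Delta_{2i-2}\quad(i\ge2).
$$

These numbers are nonnegative (without hats, $h=\beta^2+\alpha\beta\gamma$). Unrolling (4) gives, for $t\ge1$ and $l\ge0$,

$$
\langle x^l\varphi_t\rangle=k_{2t+l}+\sum_{i=1}^{t-1}\Delta_{2i-1+l}\,q_{t-i},\qquad q_t=ck_{2t-1}+\sum_{i=1}^{t-1}h_iq_{t-i}. \tag{11}
$$

Let $\theta=\langle2x/(1+x)\rangle\in[k_1,2k_1]$, which is positive (almost surely, with hats). Summing geometric series gives

$$
\sum_{i\ge1}h_i=1-c\theta,\qquad k_1+\sum_{i\ge1}\Delta_{2i-1}=\theta. \tag{12}
$$

Induction in (11) now shows $0\le q_t\le1$. Induction in (4) then shows $0\le\varphi_t(x)\le x$ on $[0,1]$ for $t\ge1$. In particular, the integrand in (10) is at most $3$ in absolute value.

Define $\pi_0,\pi_1,\ldots$ by

$$
\sum_{i\ge0}\pi_iu^i=\frac{c\big(k_1+\sum_{i\ge1}\Delta_{2i-1}u^i\big)}{1-\sum_{i\ge1}h_iu^i}. \tag{13}
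$$

By (12), $(\pi_i)$ is a probability distribution. By (11),

$$
L_T=k_{2T}+\sum_{i=0}^{T-1}\pi_i\,k_{2(T-i)-1}. \tag{14}
$$

### A.3 Completing the proof

The following estimates are proved in Appendix B.

**Lemma 8.** For all $l\ge1$,

$$
\|\hat k_l-k_l\|_{L^2}\le\frac Cd,\qquad\|\hat\Delta_l-\Delta_l\|_{L^2}\le\frac C{d\,l^2}.
$$

Moreover, if $\zeta$ is either $\hat k_l-k_l$ or $c(\hat k_l-k_l)$, then $|\mathbb E\zeta|+\mathbb E\zeta^2\le C_l/p$.

Each diagonal entry of $K$ has mean $\alpha$ and second moment $\frac{m(m+2)}{p(p+2)}$. So $\mathbb E\hat k_1=\alpha$ and $\|\hat k_1\|_{L^2}\le\sqrt2\,\alpha$.

**Part (a), the bound $C_T/p$.** In (10), replace $D(x)$ by $\hat\beta x$ and $\lambda$ by $\hat\beta^2$. Both $\hat\varphi_s$ and $|\hat\varphi_s-x\hat q_s|$ are at most $x$, so this costs at most $C_T\mathbb E\hat k_1/m=C_T/p$.

The resulting integral is a polynomial in the numbers $\hat k_l,\ c\hat k_l\in[0,1]$ for $1\le l\le2T$. Its coefficients depend only on $s$ and $T$, and its value at $k_l,\ ck_l$ is $f_{s,T}$. Expand it to first order at that point. Lemma 8 bounds the expected linear term and the expected remainder by $C_T/p$.

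**Part (a), the bound $C/d$.** Let $\epsilon=|\hat\beta-\beta|+1/m$. Lemma 8 gives $\|\epsilon\|_{L^2}\le C/m$. For $u\in[0,1]$ and $u'\in[0,\beta]$ we have $|u^j-u'^j|\le|u-u'|/\gamma$. Hence

$$
|D(x)^j-(\beta x)^j|\le\epsilon/\gamma,\qquad|\lambda^j-\beta^{2j}|\le2\epsilon/\gamma.
$$

Replacing $D(x)$ by $\beta x$ and $\lambda$ by $\beta^2$ in (10) therefore costs at most

$$
\frac{4\,\mathbb E[\hat k_1\epsilon]}\gamma\le\frac{C\alpha}{m\gamma}=\frac Cd. \tag{15}
$$

Next, subtract the two versions of (11):

$$
\hat q_t-q_t=c(\hat k_{2t-1}-k_{2t-1})+\sum_i(\hat h_i-h_i)\hat q_{t-i}+\sum_ih_i(\hat q_{t-i}-q_{t-i}).
$$

By Lemma 8 and $\hat q\le1$, the first two terms have $L^2$ norm at most $Cc/d$. By (12), $\sum_i h_i\le1-c\alpha$. Induction gives $\|\hat q_t-q_t\|_{L^2}\le C/(\alpha d)$ for all $t$.

Subtract the two versions of the first formula in (11) in the same way, and use $\sum_i\Delta_{2i-1+l}\le\theta-k_1\le\alpha$. For all $t\ge1$ and $l\ge0$, we obtain

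$$
\Big\|\int x^l\hat\varphi_t\,d\hat\nu-\langle x^l\varphi_t\rangle\Big\|_{L^2}\le\frac Cd,\qquad\|\hat k_1\hat q_t-k_1q_t\|_{L^2}\le\frac Cd.
$$

These bounds cover every remaining term of (10).

**Part (b).** For $d=1$ this is part (a). For $d\ge2$, Lemma 6 applied to $H$ gives

$$
\mathbb EF_{s,T}=\omega\|y\|^2+(\mathcal F_{s,T}-\omega)\frac{\|X\|_F^2}d\|v\|^2.
$$

It suffices to show that $|\omega-g^2|\le C/d$. We do so by computing the trace of the map $Z\mapsto\mathbb E[HZH^\top\mid R]$.

Let $u_i$ be orthonormal eigenvectors of $K$, with eigenvalues $\kappa_i$. For $Z_0=u_iu_l^\top+u_lu_i^\top$ with $i\ne l$, (9) gives $\eta_t=0$ and $Z_t=(\kappa_i\kappa_l)^tZ_0$. So $Z_0$ is an eigenvector of the map with eigenvalue $\chi(\kappa_i,\kappa_l)$, where

$$
\chi(x,x')=(xx')^T+(xx')^s\big(\lambda^j-D(x)^j-D(x')^j\big),\qquad|\chi|\le2.
$$

The remaining basis elements $u_iu_i^\top$ contribute

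$$
\sum_i\mathbb E[(u_i^\top Hu_i)^2\mid R]\le\mathbb E[\operatorname{tr}HH^\top\mid R]\le3d.
$$

The trace is thus $\frac{d^2}2\iint\chi\,d\hat\nu\,d\hat\nu+O(d)$, and (8) gives $\omega=\mathbb E\iint\chi\,d\hat\nu\,d\hat\nu+O(1/d)$.

Replacing $D(x)$ by $\beta x$ and $\lambda$ by $\beta^2$ again costs at most (15). The double integral becomes $(\hat k_T-\beta^j\hat k_s)^2$, whose mean is $g^2+O(1/d)$ by Lemma 8.

**Part (c).** Almost surely, the eigenvalue $1$ of $K$ has multiplicity $(m+d-p)_+$. So both $\hat k_l$ and $k_l$ tend to $k_\infty=(\alpha-\beta)_+/\gamma$. By (14), both $\hat L_T$ and $L_T$ tend to $2k_\infty$.

Almost surely $K\ne0$, so $\hat\beta,\hat h,\lambda<1$ and $D<1$ on $[0,1]$. Also $\beta<1$. The other terms of (10) and (5) therefore vanish as $j\to\infty$. Bounded convergence finishes the proof.

**Part (d).** We have $|f_{s,T}-L_T|\le3\beta^j$, so it is enough to study $L_T$.

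If $\alpha\ne\beta$, then $x_+<1$, and both $k_l-k_\infty$ and $\Delta_l$ are at most $x_+^l$. The two series in (13) converge beyond the unit disc, and by (12) the denominator has no zero in the closed unit disc. So $\pi_i$ decays exponentially, and (14) gives exponential convergence.

If $\alpha=\beta$, then $x_+=1$ and $1-x_-=4\alpha(1-\alpha)$. Near $1$, the density of $\nu$ is asymptotic to $\frac1\pi\sqrt{\alpha/(1-\alpha)}\,(1-x)^{-1/2}$. Therefore

$$
k_l\sim\sqrt{\frac{\alpha}{\pi(1-\alpha)l}},\qquad\Delta_l=O(l^{-5/2}).
$$

By (13), the distribution $(\pi_i)$ has a finite mean. The terms of (14) with $i>T^{3/4}$ thus contribute $O(T^{-3/4})$. In the other terms, $k_{2(T-i)-1}\sim k_{2T}$ uniformly. Hence $L_T\sim2k_{2T}$, as claimed. ∎

## B Spectral Estimates Uniform in the Degree (Lemma 8)

We use the classical law of the squared cosines of the principal angles between a fixed subspace and a uniformly random one (Muirhead, 1982, Section 3.3; Collins, 2005). Put

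$$
N=\min\{d,m,p-d,p-m\},\qquad n_0=|m-d|,\qquad n_1=|p-m-d|.
$$

Almost surely, $K$ has $(d-m)_+$ eigenvalues equal to $0$ and $(m+d-p)_+$ equal to $1$. Its other eigenvalues $x_1,\ldots,x_N\in(0,1)$ have joint density proportional to

$$
\prod_ix_i^{(n_0-1)/2}(1-x_i)^{(n_1-1)/2}\prod_{i<i'}|x_i-x_{i'}|.
$$

Loop equations for this ensemble appear in Forrester et al. (2017). Testing a loop equation against a random function to get sharp moment bounds is an idea of Bourgade et al. (2022). We derive the form we need, with constants independent of $p,m,d$.

**Step 1: the loop equation.** Define the probability measures

$$
\mu=2\gamma\nu+(\alpha-\gamma)\delta_0+(\beta-\alpha)\delta_1,\qquad\hat\mu=\frac1p\Big(2\sum_i\delta_{x_i}+n_0\delta_0+n_1\delta_1\Big).
$$

Then $\hat\nu-\nu=\frac p{2d}(\hat\mu-\mu)$. Let $S(z)=\int\frac{d\mu(x)}{z-x}$, and define $\hat S$ likewise. Stieltjes inversion shows that

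$$
S(z)=\frac{\sqrt{(z-x_+)(z-x_-)}}{z(z-1)},
$$

and squaring this at $z=1/u$ gives (3). Since $x_+x_-=n_0^2/p^2$ and $(1-x_+)(1-x_-)=n_1^2/p^2$,

$$
1+z(1-z)S^2=\frac{n_0^2}{p^2z}+\frac{n_1^2}{p^2(1-z)}. \tag{16}
$$

Fix $z\notin[0,1]$ and let $\xi(x)=x(1-x)/(z-x)$. Its divided difference is

$$
\xi[x,x']=1+\frac{z(1-z)}{(z-x)(z-x')}.
$$

The product of $\xi(x_i)$ and the density is absolutely continuous in $x_i$ and vanishes at $0$ and $1$. For smooth $\Phi(x_1,\ldots,x_N)$, integration by parts therefore gives $\mathbb E[\Phi\Psi+\sum_i\xi(x_i)\partial_i\Phi]=0$, where

$$
\begin{aligned}
\Psi&=\sum_i\Big(\xi'(x_i)+\tfrac{n_0-1}2\xi[x_i,0]+\tfrac{n_1-1}2\xi[x_i,1]\Big)+\sum_{i<i'}\xi[x_i,x_{i'}]\\
&=\frac{p^2}8\iint\xi[x,x']\,d\hat\mu\,d\hat\mu-\frac{n_0^2}{8z}-\frac{n_1^2}{8(1-z)}+\sum_i\frac{\xi(x_i)}{2(z-x_i)}.
\end{aligned}
$$

The double integral equals $1+z(1-z)\hat S^2$. Using (16), we obtain

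$$
\frac{p^2}8z(z-1)\,\mathbb E\big[\Phi\,(\hat S^2-S^2)\big]=\mathbb E\sum_i\xi(x_i)\Big(\frac\Phi{2(z-x_i)}+\partial_i\Phi\Big). \tag{17}
$$

**Step 2: a bound on $\hat S-S$.** Let $\mathcal T$ be the open triangle with vertices $1$ and $(-1\pm\mathrm i)/2$. Take $z\notin\mathcal T$ with $z\ne1$ and $|z|\le2$. For $x\in[0,1]$ we have $|z-x|\ge(1-x)/4$. It follows that

$$
|z|\ge\tfrac14,\qquad|\xi(x)|\le4,\qquad|1-z|\le5|z-x|.
$$

The segment $[0,1]$ subtends an angle of at most $\pi-\arctan\frac13$ at $z$, so all the numbers $1/(z-x)$ lie in a sector of that opening. With $Y=\int|z-x|^{-1}d(\hat\mu+\mu)$, we therefore have

$$
|\hat S+S|\ge Y/C,\qquad|\hat S-S|\le Y,\qquad\sum_i|z-x_i|^{-1}\le pY.
$$

Choose $\Phi=\overline{(\hat S-S)}/(\hat S+S)$. Then

$$
|\Phi|\le \frac{C|\hat S-S|}{Y},\qquad|\partial_i\Phi|\le \frac{C}{pY|z-x_i|^2}.
$$

So (17) yields

$$
p^2|1-z|\,\mathbb E|\hat S-S|^2\le Cp\,\mathbb E|\hat S-S|+\frac C{|1-z|}.
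$$

Thus $\Lambda=p|1-z|\,\|\hat S-S\|_{L^2}$ satisfies $\Lambda^2\le C\Lambda+C$, which proves

$$
\|\hat S(z)-S(z)\|_{L^2}\le\frac C{p|1-z|}. \tag{18}
$$

On the circle $|z|=2$ we can say more, because $Y$ and $|z-x_i|$ are bounded above and below. By (18), the right side of (17) is then at most $CN/p$ in absolute value. With the alternative choice $\Phi=1/(\hat S+S)$, it is at most $CN$. Hence

$$
\mathbb E|\hat S-S|^2\le\frac{CN}{p^3},\qquad|\mathbb E\hat S-S|\le\frac{CN}{p^2}\qquad(|z|=2). \tag{19}
$$

**Step 3: contour integration.** For a polynomial $\phi$ and a contour surrounding $[0,1]$,

$$
\int\phi\,d(\hat\nu-\nu)=\frac p{2d}\cdot\frac1{2\pi\mathrm i}\oint\phi(z)\,(\hat S-S)\,dz.
$$

Take the boundary of $\mathcal T\cup\{|z-1|<1/l\}$. It has three kinds of pieces.

- On the arc, $|1-z|=1/l$ and $|z|^l\le e$.
- On the slanted sides, $|1-z|\ge1/l$ and $|z|\le1-|1-z|/C$.
- On the vertical side, $|z|\le2^{-1/2}$.

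Hence $\oint|z|^l|1-z|^{b-1}|dz|\le Cl^{-b}$ for $b\in\{0,2\}$. With $\phi=x^l(1-x)^b$, Minkowski's inequality and (18) give the first two claims of Lemma 8. The last claim follows by integrating over $|z|=2$ instead, using (19) and $N\le\min\{d,m\}$. ∎

## C Proofs for Other Task Sequences (Section 3)

**Proof of Theorem 4.** Let $P=VV^\top$ and normalize $\|w_1\|=1$. Then $F_{1,T}\le\|X\|_2^2\|Pw_T-w_1\|^2$, with equality when the nonzero singular values coincide. Define

$$
M_t=\mathbb E[w_1^\top w_t],\qquad W_t=\mathbb E\|w_t\|^2,\qquad J_t=\mathbb E\|Pw_t\|^2,
$$

so that $\mathbb E\|Pw_T-w_1\|^2=J_T-2M_T+1$.

With $O=O_{t+1}$ and $P'=O^\top PO$, the update is $w_{t+1}=(I-P')w_t+O^\top w_1$. Its two terms are orthogonal, and $O$ is independent of $w_t$.

The mean of any polynomial in $P,O,O^\top$ commutes with $O(d)\times O(p-d)$. It is therefore a combination of $P$ and $I-P$, with coefficients determined by traces. Since $V^\top OV$ has the law of $G$, this gives

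$$
\mathbb EO=\tau_1I,\qquad\mathbb EP'=\mathbb E[OPO^\top]=\tau_2P+\rho(1-\tau_2)(I-P),
$$
$$
\mathbb E[(I-P')P(I-P')]=(1-2\tau_2+\tau_4)P+\rho(\tau_2-\tau_4)(I-P),
$$
$$
P\,\mathbb E[OP(I-P')]=(\tau_1-\tau_3)P.
$$

Expanding $w_1^\top w_{t+1}$, $\|w_{t+1}\|^2$ and $\|Pw_{t+1}\|^2$ gives the three recursions.

Now let $O$ be as in (1), with Haar block $Q$. Then $\mathbb E\operatorname{tr}O=p-m$ gives $\tau_1$. Since

$$
\mathbb E[(\operatorname{tr}O)^2+\operatorname{tr}O^2]=(p-m)(p-m+1)+2,
$$

Lemma 6 gives $\tau_2$. Expanding $G=I-K+A^\top QA$ and averaging over $Q$ gives

$$
\tau_3=\mathbb E\int\big[(1-x)^3+(2c\hat k_1+x/m)\,x(1-x)\big]d\hat\nu,
$$

and Lemma 8 yields the stated value. At $T=2$ the recursions give $\mathcal F_{1,2}=\tau_2-2\tau_3+\tau_4$, so Theorem 3(a) determines $\tau_4$.

Finally, Jensen's inequality gives $\mathcal F_{1,T}\ge(M_T-1)^2$, and $M_T\to\tau_1/\tau_2$. In the stated regime, $\tau_1\sim\sqrt\gamma$ and $\tau_2\sim2\gamma$, so $(\tau_1/\tau_2-1)^2\sim1/(4\gamma)$. ∎

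**Proof of Proposition 5.** The permutations fix $\mathcal W$ and act on $\mathcal W^\perp$, which has dimension $m'=m-1$. They therefore have the form (1), with a deterministic $R$ and with $m'$ in place of $m$. For $t\ge2$,

$$
\mathbb EQ_t=0,\qquad\mathbb E[Q_taa^\top Q_t^\top]=\frac{\|a\|^2}{m'}I.
$$

These two facts suffice for (9), because both $e_t$ and $Q_ta_t=(I-AA^\top)Q_ta_{t-1}+Ae_{t-1}$ are affine in $Q_ta_{t-1}$. They also show that the expected loss of $w_T$ on a new, independent task is $\operatorname{tr}[\Sigma^2(Z_T+\eta_TK)]$.

If $K=0$, all tasks coincide and the claim is immediate. Otherwise put $\Theta=2K(I+K)^{-1}$, and let $\bar v$ be the projection of $v$ onto $\ker(I-K)=\ker B$. As in (11) and (12),

$$
\eta_t=\frac{v^\top K^{2t-1}v}{m'}+\sum_{i=1}^{t-1}\hat h_i\eta_{t-i},\qquad\sum_{i\ge1}\hat h_i=1-\frac{\operatorname{tr}\Theta}{m'}<1.
$$

Hence $\eta_t\to\|\bar v\|^2/\operatorname{tr}\Theta$. Unrolling (9) then gives

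$$
Z_T+\eta_TK\ \longrightarrow\ \bar v\bar v^\top+\|\bar v\|^2\frac\Theta{\operatorname{tr}\Theta}.
$$

This limit is positive semidefinite with trace $2\|\bar v\|^2$, and $\|\bar v\|=\min_{w\in\mathcal W}\|v-V^\top w\|$. This proves all the claims for the loss on a new task.

It remains to pass to task $s$. Let $\Pi$ be one more independent uniform permutation. Let $w_t'$, for $t\ge s$, start at $w_s'=\Pi w_s$ and then learn the same tasks as $w_t$. Given the first $s$ tasks, $w_T'$ has the law of $\Pi w_T$. So its expected loss on task $s$ equals the expected loss of $w_T$ on a new task.

Let $\bar P=\mathbb E[V_2V_2^\top]$. Its range is the span of all permuted row spaces, so it contains $u_t=w_t-w_t'$. Since $u_t=(I-V_tV_t^\top)u_{t-1}$,

$$
\mathbb E\|u_t\|^2=\mathbb E\big[\|u_{t-1}\|^2-u_{t-1}^\top\bar Pu_{t-1}\big].
$$

Thus $u_T\to0$ in $L^2$, and the expected losses of $w_T$ and $w_T'$ on task $s$ have the same limit. ∎
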